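# For Tree-Structured Data with a Generic Mutation Rate, the Class Transition of Diffusion Models Is an Isoperimetric Transition

Claude

*Autonomous unpublished manuscript*

**Significance.** Diffusion models can be used to probe data: one adds noise, removes it, and records which features have changed. So far, the theory of this experiment on hierarchical data has followed features chosen in advance, such as the class. This work treats all features at once. For data generated on a tree with a generic rate of random mutations, the time at which exact denoising loses the class is also the time at which the data distribution loses its last bottleneck. The transition can therefore be defined without labels.

**Abstract.** When hierarchical data are noised and then denoised, their class can be lost at a threshold time $t^*$. We prove that $t^*$ is also a threshold for the geometry of the unlabeled data. We consider strings of length $d$ generated on a regular tree by arbitrary rules over a finite alphabet, with each symbol subject to random mutation. The diffusion is Gaussian or masking, and the denoiser is exact. For all but countably many mutation rates, two regimes occur. For $t>t^*$, repeated forward-backward steps mix in $O(\log d)$ iterations, and in the Gaussian case the noisy data satisfy a dimension-free log-Sobolev inequality. For $t<t^*$, the relaxation time is at least a power of $d$, and so is the Poincaré constant in the Gaussian case. This lower bound holds at infinitely many depths, and at all large depths if every level uses the same rules. We prove the same dichotomy for the Random Hierarchy Model without mutations, with $v$ symbols, branching factor $s$ and $m$ rules per symbol, when $s<m<\lfloor v/2\rfloor^{s-1}$.

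---

Sampling from a high-dimensional distribution, or learning it from its score, is hard when the distribution has bottlenecks. Diffusion models rely on noise to remove them. For general data of dimension $d$, the standard guarantees need a noise variance that grows with $d$ [13]. It is natural to ask how much noise structured data need, and which property of the data sets that amount.

Sclocchi, Favero and Wyart [1] identified a candidate. They noised images up to a time $t$ and reversed the process. The class changed abruptly at a characteristic time, while some low-level features persisted. They explained this with a mean-field analysis of the Random Hierarchy Model (RHM) [2], and proposed the experiment as a way to uncover the structure of data.

That proposal needs the transition to be a property of the data and not of the label being tracked. A priori, some other function of the datum could outlive the class, or a rare family of data could trap the dynamics. Conversely, the class could be partly recoverable although no feature is stable. We exclude all three possibilities for data generated on trees with a generic mutation rate.

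### Our contributions

We show that three thresholds coincide: the loss of the class, the onset of fast mixing for repeated forward-backward steps, and, for Gaussian noise, the onset of a dimension-free log-Sobolev inequality. Theorem 1 proves this for arbitrary level-dependent rules, for all mutation rates outside a countable set. Exceptional rates do exist. Theorem 2 proves it for the unmutated RHM, in a parameter range that includes the cases $(v,m,s)=(32,8,2)$ and $(16,4,2)$ simulated in [1].

Theorem 3 relates time to scale in the mutated models. Every very stable feature is close to a function of high-level latent variables. Before the transition, and with the same rules at every level, the lifetime of a latent variable is exponential in its level. After the transition, all functions of the high levels are forgotten in one step.

The proofs do not require the value of $t^*$. They rest on an upper and a lower bound for the relaxation time, both in terms of class information.

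**Organization of the paper.** Section 1 defines the label-free observables and Section 2 the data. Section 3 states the results. Section 4 derives the two bounds and deduces Theorem 1. The remaining proofs are in the SI Appendix.

### Related work

**Forward-backward protocol.** The protocol appears in [3], and the name U-turn in [4]. A diverging length at the class transition was derived at the mean-field level in [5]. Kang et al. [6] iterate the protocol and study its ergodicity and mixing on the RHM; theirs is the chain analyzed here. Class transitions in other settings are studied in [7–9].

**Isoperimetry and diffusion.** With Gaussian noise, the iterated protocol is the proximal sampler [10]. Its convergence is usually deduced from a functional inequality assumed for the target [11]; see also [12]. The same inequalities govern the statistical efficiency of score matching [14]. We determine the noise levels at which they hold for hierarchical data.

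**Dynamics and reconstruction on trees.** The closest earlier work concerns Glauber dynamics. Berger, Kenyon, Mossel and Peres [15] showed that the Ising model on a tree slows down at the reconstruction threshold. Martinelli, Sinclair and Weitz [16] obtained fast mixing from a level-by-level decomposition of variance and entropy, combined with concentration of the root posterior. Sly and Zhang [17] extended this to the nonreconstruction regime of general spin systems, under a connectivity condition and strictly below the Kesten–Stigum bound. Our upper bounds adapt the method of [16, 17] to noisy leaves and level-dependent rules.

Polynomial lower bounds are known above the Kesten–Stigum bound, and for colorings and independent sets at large degree [15, 18, 19]. General arguments give a bound linear in the depth [15, 20]. To our knowledge, a general polynomial bound reaching the reconstruction threshold is new, even for Glauber dynamics. It combines the percolation description of mutations [22] with Hoeffding's variance-drop inequality, in the form given by Madiman and Barron [21].

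## 1. Diffusion models and label-free observables

### A. Background

A datum is a string $X\in[v]^d$. The forward process acts independently on its symbols and produces an observation $O$ at time $t\in(0,\infty)$. We consider two processes.

- *Gaussian diffusion:* $O_i=e^{-t}e_{X_i}+\sqrt{1-e^{-2t}}\,\eta_i$, where $e_a\in\mathbb R^v$ is a one-hot vector and $\eta_i$ is standard Gaussian.
- *Masking diffusion:* $O_i=X_i$ with probability $e^{-t}$, and $O_i$ is masked otherwise.

Let $p_t$ be the law of $O$. The exact backward process returns a sample $\hat X$ from the law of $X$ given $O$. We call the step $X\to O\to\hat X$ a *U-turn*.

### B. Forward-backward chains

Let $TG=\mathbb E[G(O)\mid X]$. The transition operator of a U-turn is $K=TT^*$, which is self-adjoint and positive semidefinite. For $G\ge0$, write $\operatorname{Ent}G=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. Define

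$$
\tau=\sup_{G}\frac{\operatorname{Var}G(O)}{\mathbb E\operatorname{Var}(G\mid X)},\qquad
\tau^{\rm ent}=\sup_{G\ge0}\frac{\operatorname{Ent}G(O)}{\mathbb E\operatorname{Ent}(G\mid X)}. \tag{1}
$$

Since $\operatorname{Var}G=\operatorname{Var}TG+\mathbb E\operatorname{Var}(G\mid X)$, the number $1-1/\tau$ is the squared maximal correlation of $X$ and $O$. This is also the second eigenvalue of $K$. Hence $\tau$ is the relaxation time of the chain of U-turns:

$$
\tau=\sup_F\frac{\operatorname{Var}F(X)}{\mathbb E\operatorname{Var}(F\mid O)},\qquad
\mathbb E\operatorname{Var}(F\mid O)=\tfrac12\,\mathbb E\big(F(\hat X)-F(X)\big)^2. \tag{2}
$$

Thus $\tau$ is large exactly when some feature is almost unchanged by a U-turn.

The same decomposition for entropy shows that a U-turn contracts relative entropy by the factor $1-1/\tau^{\rm ent}$. In the models of Theorems 1 and 2, every possible datum has probability at least $e^{-Cd}$. The chain then mixes in $O(\tau^{\rm ent}\log d)$ steps from any starting point.

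Expanding around constant $G$ gives $\tau\le\tau^{\rm ent}$. By data processing, both quantities are nonincreasing in $t$.

### C. Isoperimetric constants

For Gaussian diffusion, let $C_{\rm P}(t)\le C_{\rm LS}(t)$ be the best constants in the Poincaré and log-Sobolev inequalities for $p_t$:

$$
\operatorname{Var}g\le C_{\rm P}\,\mathbb E|\nabla g|^2,\qquad \operatorname{Ent}g^2\le2C_{\rm LS}\,\mathbb E|\nabla g|^2 .
$$

For $t<t'$,

$$
\big(e^{2(t'-t)}-1\big)\big(\tau(t')-1\big)\le C_{\rm P}(t)\le C_{\rm LS}(t)\le\tau^{\rm ent}(t). \tag{3}
$$

The last inequality is the Gaussian log-Sobolev inequality, applied conditionally on $X$.

For the first, let $G$ be a function of the observation at time $t'$, and put $g=\mathbb E[G\mid O]$, with $O$ the observation at time $t$. Gaussian integration by parts and Bessel's inequality give $|\nabla g|^2\le\operatorname{Var}(G\mid O)/(e^{2(t'-t)}-1)$. Now use $\operatorname{Var}G=\operatorname{Var}g+\mathbb E\operatorname{Var}(G\mid O)$ and $\mathbb E\operatorname{Var}(G\mid O)\le\mathbb E\operatorname{Var}(G\mid X)$.

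## 2. Hierarchical generative model of data

Fix $v,s\ge2$ and a sequence of *rules* $P_1,P_2,\dots$, each an arbitrary probability kernel from $[v]$ to $[v]^s$. The model of depth $L$ lives on the $s$-ary tree with the root at level $L$ and $d=s^L$ leaves at level $0$.

The root carries a uniform class $Y$. A vertex at level $\ell$ with symbol $y$ draws the symbols of its children from $P_\ell(\cdot\mid y)$. Each child then independently keeps its symbol with probability $\theta\in(0,1]$, and otherwise mutates to a uniform symbol. Generation continues from the resulting symbols, and the leaves form the datum $X$. We call $\theta$ the *fidelity*.

We write $X_u$ for the symbol at vertex $u$, and $\mathcal F_\ell$ for the $\sigma$-field of all symbols at levels $\ell$ and above. A U-turn redraws the whole tree from its posterior. This extends $K$ to functions of the latent variables without changing its nonzero spectrum.

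**The Random Hierarchy Model.** Here $\theta=1$. Independently at each level, $mv$ distinct tuples are drawn uniformly from $[v]^s$ and divided at random among the $v$ symbols. Each symbol uses its $m$ tuples with equal probability. We call this assignment a *table*, and set $f=m/v^{s-1}$.

**Class information.** Let $W_\ell^a$ be the law of the noisy leaves below a level-$\ell$ vertex with symbol $a$. Let $h$ be the posterior of that symbol under a uniform prior, that is, the upward message of belief propagation. In the model of depth $\ell$, a U-turn keeps the class with probability $\mathbb E|h|^2$. Set

$$
\chi_\ell(t,\theta)=\mathbb E|h|^2-\frac1v=\sum_a\operatorname{Var}h_a,\qquad
\delta_\ell=\max_{a,b}\|W_\ell^a-W_\ell^b\|_{\rm TV}.
$$

Under any prior, the squared maximal correlation between the symbol and the observation is at most $\delta_\ell$. Indeed, it is a nontrivial eigenvalue of a Markov matrix whose rows are within $\delta_\ell$ of each other in total variation. Together with $\|W^a_\ell-W^b_\ell\|_{\rm TV}=\frac v2\mathbb E|h_a-h_b|$, this gives

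$$
\chi_\ell\le\delta_\ell\le v\sqrt{\chi_\ell}. \tag{4}
$$

The function $\chi_L$ is nonincreasing in $t$. The time of the class transition is

$$
t^*(\theta)=\inf\{t>0:\ \chi_L(t,\theta)\to0\text{ as }L\to\infty\}\in[0,\infty].
$$

Throughout, the positive constants $c,C$ may depend on the model and on $t$, but not on the depth or the level.

## 3. The class transition and isoperimetry

**Theorem 1.** *Fix any sequence of rules and either forward process. For every $\theta\in(0,1)$ outside a countable set, the following hold.*

*(i) If $t>t^*(\theta)$, then $\sup_L\tau_L^{\rm ent}<\infty$. In particular, the chain of U-turns mixes in $O(\log d)$ steps. For Gaussian diffusion, $C_{\rm LS}$ is bounded independently of $d$.*

*(ii) If $t<t^*(\theta)$, there are $z,z'>0$ such that*

$$d^{z}\le\tau_L\le\tau_L^{\rm ent}\le d^{z'}$$

*for infinitely many $L$. If all the $P_\ell$ are equal, this holds for all large $L$. For Gaussian diffusion, $C_{\rm P}$ and $C_{\rm LS}$ obey the same bounds.*

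The exceptional set is the set of discontinuities of the monotone function $t^*(\theta)$. In (ii) one may take any $z<\log(\theta/\theta_0)/\log s$, where $\theta_0<\theta$ is any fidelity with $t<t^*(\theta_0)$. SI Appendix 5 gives a model with $0<t^*<\infty$, and a model for which (i) fails at an exceptional fidelity.

**Theorem 2.** *Consider the RHM with $s<m<\lfloor v/2\rfloor^{s-1}$, which implies $sf<1$, and either forward process. For almost every sequence of tables, $0<t^*<\infty$, and conclusion (i) of Theorem 1 holds for all $t>t^*$. For all $t<t^*$,*

$$
\tau_L\ge d^{\,z_0-o(1)}\quad\text{as }L\to\infty,\qquad z_0=\frac{\log(1/(sf))}{\log s}.
$$

*For Gaussian diffusion, $C_{\rm P}$ obeys the same lower bound.*

The product $sf$ decides whether the mean-field theory of [1] has a transition. Here it bounds a dynamical exponent from below, uniformly in $t<t^*$. That exponent is therefore discontinuous at the transition.

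To describe individual levels, define the memory of a vertex $u$ after $n$ U-turns, started from a random datum:

$$
M_u(n)=\mathbb P\big(X_u^{(n)}=X_u^{(0)}\big)-\sum_a\mathbb P(X_u=a)^2 .
$$

**Theorem 3.** *Let the rules and $\theta$ be as in Theorem 1, and let $u$ be a vertex at level $\ell\le L$.*

*(a) For every $t>0$, every function $F$ of the datum and every $n\ge1$,*

$$
\mathbb E\operatorname{Var}(F\mid\mathcal F_\ell)\le C^{\ell+1}\,\mathbb E\big(F(\hat X)-F(X)\big)^2,
\qquad M_u(n)\le C\,(C^\ell/n)^{c}.
$$

*(b) If $t<t^*$ and all the $P_\ell$ are equal, then $M_u(n)\ge c$ for all $n\le c\,s^{z\ell}$, with $z$ as in Theorem 1.*

*(c) If $t>t^*$, every $\mathcal F_\ell$-measurable function has correlation at most $Ce^{-c\ell}$ with its value after one U-turn.*

By (a), a feature of unit variance whose mean squared change is $\varepsilon$ is close to a function of the latent variables at level $c\log(1/\varepsilon)$. Parts (b) and (c) show that the high levels pass from long-lived to short-lived at $t^*$. This extends the inversion observed in [1].

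## 4. Theory of repeated denoising

### A. Building the inequality level by level

Let $\Phi$ denote either $\operatorname{Var}$ or $\operatorname{Ent}$. Let $b_\ell$ be the smallest constant such that

$$
\Phi\big(\mathbb E[G\mid x]\big)\le b_\ell\,\mathbb E\,\Phi(G\mid x) \tag{5}
$$

for all functions $G$ of the noisy leaves below $x$, in both of the following cases:

- $x$ is the tuple of children of a level-$(\ell+1)$ vertex with any fixed symbol;
- $x$ is a single uniform symbol at level $\ell$.

For a function $G$ of the whole observation, set $V_\ell(G)=\mathbb E\,\Phi(G\mid\mathcal F_\ell)$, with $\mathcal F_\ell$ trivial for $\ell>L$. Then $V_0=\mathbb E\,\Phi(G\mid X)$ and $V_{L+1}=\Phi(G)$.

**Lemma 1.** *For $0\le\ell\le L$, we have $V_{\ell+1}\le(1+b_\ell)V_\ell$.*

*Proof.* Let $g=\mathbb E[G\mid\mathcal F_\ell]$. The chain rule gives $V_{\ell+1}-V_\ell=\mathbb E\,\Phi(g\mid\mathcal F_{\ell+1})$. For $\ell=L$ the claim is (5).

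Let $\ell<L$. For a vertex $u$ at level $\ell+1$, let $x_u$ be its tuple of children and $O_u$ the noisy leaves below it. Given $\mathcal F_{\ell+1}$, the tuples are independent. Tensorization of variance and entropy [28] gives

$$V_{\ell+1}-V_\ell\le\sum_u\mathbb E\,\Phi_u(g),$$

where $\Phi_u$ is taken over $x_u$ alone.

Put $G_u=\mathbb E[G\mid\mathcal F_\ell,O_u]$. This function is obtained by integrating out the other blocks, so it depends on $O_u$ and on the other tuples, but not on $x_u$. Its conditional mean given $\mathcal F_\ell$ is $g$. Hence (5) gives $\mathbb E\,\Phi_u(g)\le b_\ell\,\mathbb E\,\Phi(G_u\mid\mathcal F_\ell)$.

Given $\mathcal F_\ell$, the blocks $O_u$ are independent, and so

$$\sum_u\Phi(G_u\mid\mathcal F_\ell)\le\Phi(G\mid\mathcal F_\ell).$$

For the variance this is Bessel's inequality. For the entropy it is superadditivity of relative entropy with respect to a product measure. ∎

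The laws of the observation given two values of $x$ are within $1-(1-\delta_\ell)^s$ in total variation. By the bound on maximal correlation in Section 2, the variance constants satisfy $1+b_\ell\le(1-\delta_\ell)^{-s}$. Thus, for all rules and all $\theta\le1$,

$$
\boxed{\ \tau_L\le\prod_{\ell=0}^{L}(1-\delta_\ell)^{-s}.\ } \tag{6}
$$

### B. Redundant features are slow

The next lemma holds for any data distribution. It says that a feature which can be read from a fraction $p$ of the leaves survives about $1/p$ U-turns.

**Lemma 2.** *Let $S$ be a random set of leaves, independent of the data and the noise, with $\mathbb P(i\in S)\le p$ for every leaf $i$, where $0<p\le1$. For every function $F$ of the symbols,*

$$
\mathbb E_S\big\|\mathbb E[F\mid O_S]\big\|_2^2\le\sum_{n\ge1}p(1-p)^{n-1}\langle F,K^nF\rangle. \tag{7}
$$

*Proof.* Put $G_S=\mathbb E[F\mid O_S]$ and $\bar G=\mathbb E_SG_S$. Let $A$ be the left side of (7), so that $A=\mathbb E[F\bar G]$.

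Condition on $X$. The noisy leaves are then independent, and $G_S$ has an orthogonal Hoeffding decomposition $\sum_{J\subseteq S}G_{S,J}$. The component of $\bar G$ indexed by $J$ is $\bar G_J=\mathbb E_S[\mathbf 1_{J\subseteq S}\,G_{S,J}]$. By Cauchy–Schwarz,

$$
\|\bar G_J\|^2\le\mathbb P(J\subseteq S)\,\mathbb E_S\|G_{S,J}\|^2. \tag{8}
$$

Summing over $J\neq\emptyset$ gives $\operatorname{Var}(\bar G\mid X)\le p\,\mathbb E_S\operatorname{Var}(G_S\mid X)$. Jensen's inequality gives $\|T\bar G\|^2\le\mathbb E_S\|TG_S\|^2$. Therefore

$$
\|T\bar G\|^2+p^{-1}\,\mathbb E\operatorname{Var}(\bar G\mid X)\le\mathbb E_S\|G_S\|^2=A .
$$

The left side equals $\langle\bar G,D\bar G\rangle$, where $D=p^{-1}\big(I-(1-p)T^*T\big)$ is positive and invertible. A second use of Cauchy–Schwarz gives

$$
A^2=\langle T^*F,\bar G\rangle^2\le\langle F,TD^{-1}T^*F\rangle\,A .
$$

Finally, $TD^{-1}T^*=\sum_{n\ge1}p(1-p)^{n-1}K^n$. ∎

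### C. Trading mutations for time

Fix $\lambda\in(0,1)$ and mark each non-root vertex independently with probability $1-\lambda$. Let $S$ be the set of leaves whose path to the root contains no marked vertex. Then $\mathbb P(i\in S)=\lambda^L$.

The model of fidelity $\lambda\theta$ is the model of fidelity $\theta$ with an additional mutation at every marked vertex. Given the marks, the pair $(Y,O_S)$ has the same law in both models. In the model with additional mutations, the other leaves are independent of this pair. Revealing the marks can only help, so

$$
\chi_L(t,\lambda\theta)\le\mathbb E_S\sum_a\operatorname{Var}\,\mathbb P_\theta(Y=a\mid O_S)\le\chi_L(t,\theta). \tag{9}
$$

In particular, $t^*(\theta)$ is nondecreasing.

Apply Lemma 2 to the functions $\mathbf 1_{Y=a}-1/v$, with $p=\lambda^L$, and sum over $a$. If $N$ is a geometric variable of mean $\lambda^{-L}$, we obtain

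$$
\chi_L(t,\lambda\theta)\le\mathbb E\,M_{\rm root}(N).
$$

So $N$ U-turns preserve the class at least as well as one U-turn does in the model with more mutations. Since $M_{\rm root}(n)\le(1-1/\tau_L)^n$ and $\mathbb P(N=n)\le\lambda^L$,

$$
\boxed{\ \tau_L(t,\theta)\ge1+\lambda^{-L}\,\chi_L(t,\lambda\theta).\ } \tag{10}
$$

### D. Proof of Theorem 1

The monotone function $t^*:(0,1)\to[0,\infty]$ has at most countably many discontinuities. Let $\theta$ be a point of continuity.

*Part (i).* Choose $\theta'\in(\theta,1)$ with $t>t^*(\theta')$. At fidelity $\theta'$ we have $\delta_\ell\to0$ by (4), and every $\delta_\ell$ is less than one because $t>0$. Hence (6) gives $\tau_L(t,\theta')\le e^{o(L)}$. Now apply (10) at fidelity $\theta'$, with $\lambda=\theta/\theta'$:

$$
\chi_L(t,\theta)\le(\theta/\theta')^L\,e^{o(L)}. \tag{11}
$$

The class information therefore decays exponentially with the depth. By Lemmas 3 and 4 of SI Appendix 1, the entropy constants $b_\ell$ are finite and summable. Lemma 1 gives $\tau_L^{\rm ent}\le\prod_{\ell\ge0}(1+b_\ell)<\infty$, and (3) bounds $C_{\rm LS}$.

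*Part (ii).* Choose $\theta_0<\theta$ and $t'$ with $t<t'<t^*(\theta_0)$. Then $\chi_L(t',\theta_0)\ge c$ for infinitely many $L$. If all rules are equal, Lemma 6 of SI Appendix 2 gives this for all $L$, after increasing $\theta_0$ by an arbitrarily small amount if necessary. For these $L$, (10) yields

$$
\tau_L(t,\theta)\ge\tau_L(t',\theta)\ge1+c\,(\theta/\theta_0)^L .
$$

Inequality (3) transfers the bound to $C_{\rm P}(t)$. For the upper bound, Lemma 3 shows that the entropy constants are bounded, so $\tau_L^{\rm ent}\le C^{L+1}$. ∎

## 5. Conclusions

For the models of Theorems 1 and 2, the class transition can be located from the data distribution alone. Under Gaussian diffusion and beyond $t^*$, the log-Sobolev inequality gives dimension-free concentration of all Lipschitz observables. It also gives a dimension-free rate for Langevin dynamics. Before $t^*$, no dimension-free Poincaré inequality holds.

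The same constant bears on learning, since

$$
\frac1{C_{\rm P}}=\inf_q\frac{\mathbb E_{p_t}|\nabla\log q-\nabla\log p_t|^2}{\operatorname{Var}_{p_t}\log(q/p_t)} .
$$

Beyond $t^*$, the score error at a single noise level controls the error in the log-density, uniformly in $d$. Before $t^*$, it can be smaller by a power of $d$.

Several questions remain open. We do not treat the critical time itself, and we do not determine the exact exponent of the slow phase. The results are asymptotic in the depth, and their constants may be large. They concern exact denoising on trees. Whether the thresholds also coincide for trained networks on images or text could be tested by comparing class retention with the slowest mode of repeated U-turns.

---

# SI Appendix

## 1. The entropy constants

In this section $b_\ell$ is the constant in (5) for $\Phi=\operatorname{Ent}$. For $\theta<1$, and for the RHM, every possible value of $x$ in (5) has probability at least some $\kappa>0$ independent of $\ell$.

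Let $\gamma_\ell$ be the largest number such that all the $W_\ell^a$ dominate $\gamma_\ell\nu$ for a single probability measure $\nu$. For both forward processes $\gamma_0>0$, and hence every $\gamma_\ell$ is positive. If $\theta<1$, then $\gamma_\ell\ge(1-\theta)^s$ for $\ell\ge1$, because all the children may mutate.

**Lemma 3.** *We have $b_\ell\le C\gamma_\ell^{-s}$. In particular, every $b_\ell$ is finite, and $\sup_\ell b_\ell<\infty$ if $\theta<1$.*

*Proof.* Put $g(x)=\mathbb E[G\mid x]$. Since $\max g\le\mathbb Eg/\kappa$,

$$
\operatorname{Ent}g\le\frac{\operatorname{Var}g}{\mathbb Eg}\le\frac4\kappa\max_{x,x'}\Big(\sqrt{g(x)}-\sqrt{g(x')}\Big)^2 .
$$

All the conditional laws given $x$ dominate $\gamma_\ell^s\nu'$ for one probability measure $\nu'$. Let $a_0=\int\sqrt G\,d\nu'$. Then

$$
\big|\sqrt{g(x)}-a_0\big|\le\mathbb E\big[(\sqrt G-a_0)^2\mid x\big]^{1/2}\le\big(1+\gamma_\ell^{-s/2}\big)\operatorname{Var}(\sqrt G\mid x)^{1/2}.
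$$

Under any probability measure, $\operatorname{Var}\sqrt G\le\operatorname{Ent}G$. Indeed, if $\mathbb EG=1$, Jensen's inequality gives $\operatorname{Ent}G\ge-2\log\mathbb E\sqrt G\ge1-(\mathbb E\sqrt G)^2$. To conclude, use $\max_x\operatorname{Ent}(G\mid x)\le\kappa^{-1}\mathbb E\operatorname{Ent}(G\mid x)$. ∎

For a descending path $w$, let $A_w(y,b)$ be the probability that its last vertex carries $b$, given that its first vertex carries $y$. We use the following mixing condition.

**(M)** For all large $\ell$, every descending path of length at least $\sqrt\ell$ within levels $0,\dots,\ell$ satisfies $A_w(y,b)\le e^{1/\ell^2}A_w(y',b)$ for all $y,y',b$.

Condition (M) holds if $\theta<1$. In that case the rows of $A_w$ differ by at most $\theta^{|w|}$, and its entries are at least $(1-\theta)/v$.

**Lemma 4.** *If (M) holds and $\chi_\ell\le Ce^{-c\ell}$, then $b_\ell\le C\ell^{-4/3}$ for all large $\ell$.*

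*Proof.* Write $\operatorname{osc}h=\log(\max_ah_a/\min_ah_a)$. We first show that the message of a level-$\ell$ vertex satisfies

$$
W_\ell^a\big(\operatorname{osc}h>1/\ell\big)\le e^{-c\ell^{4/3}}\qquad\text{for every }a. \tag{12}
$$

By Markov's inequality, there is $c_1>0$ with the following property. At every level $j\ge\ell/2$, and given any symbol, $\operatorname{osc}h$ exceeds $e^{-c_1\ell}$ with probability at most $e^{-c_1\ell}$. Call a vertex *bad* when this happens.

Take $k=\lfloor\alpha\ell\rfloor$, where $\alpha\le1/2$ is small enough that $s^k\le e^{c_1\ell/2}$. Consider the $s^k$ descendants at level $\ell-k$. Given their symbols, they are bad independently. With $n_0=\lceil\ell^{1/3}\rceil$, the probability that at least $n_0$ of them are bad is at most $e^{-c_1\ell n_0/2}$.

Suppose that fewer than $n_0$ are bad, and fix their messages $h_u$ along with those of the other descendants. The likelihood of the top symbol $a$ is proportional to

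$$\mathbb E\Big[\prod_uh_u(X_u)\,\Big|\,a\Big].$$

Deleting the factors of the vertices that are not bad changes its oscillation by at most $s^ke^{-c_1\ell}$.

The paths to the bad vertices branch at fewer than $n_0$ levels. Hence they cross a band of at least $k/n_0-1\ge\sqrt\ell$ consecutive levels without branching. Given the symbols at the top of this band, the paths evolve independently inside it. By (M), changing those symbols changes the joint law at the bottom of the band by a factor of at most $e^{n_0/\ell^2}$. Therefore

$$\operatorname{osc}h\le n_0/\ell^2+e^{-c_1\ell/2}\le1/\ell,$$

which proves (12).

In the setting of (5), let $\rho_x$ be the density of the observation given $x$, with respect to its law averaged over $x$. Then $0\le\rho_x\le1/\kappa$ and $\mathbb E\rho_x=1$. By (12), $|\rho_x-1|\le C/\ell$ outside an event of probability $se^{-c\ell^{4/3}}$.

The indicator of an event of probability $q$ has sub-Gaussian norm at most $C/\sqrt{\log(1/q)}$. Thus $\rho_x-1$ is sub-Gaussian with variance proxy $\varsigma^2=C\ell^{-4/3}$. For $\mathbb EG=1$, the variational formula for entropy [28] gives

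$$
\big(\mathbb E[G\mid x]-1\big)^2=\big(\mathbb E[G(\rho_x-1)]\big)^2\le2\varsigma^2\operatorname{Ent}G .
$$

It follows that $\operatorname{Ent}\mathbb E[G\mid x]\le2\varsigma^2\operatorname{Ent}G$. By the chain rule, $b_\ell\le2\varsigma^2/(1-2\varsigma^2)$. ∎

## 2. Weak messages and identical rules

The estimates of this section are versions of classical ones [22–25], adapted to correlated siblings.

Let $\Pi$ be the orthogonal projection onto $H=\mathbf 1^\perp\subset\mathbb R^v$, and let $\hat A_w=\Pi A_w|_H$. These operators multiply along paths, because $A_w\mathbf 1=\mathbf 1$. For a band of $k$ levels, set

$$Q=\sum_{|w|=k}\|\hat A_w\|_{\rm F}^2 .$$

**Lemma 5.** *For all rules, $\chi_{\ell+1}\le C\chi_\ell$, where $C$ depends only on $v$ and $s$. If all entries of all path matrices from level $\ell+k$ to level $\ell$ are at least $\gamma>0$, then*

$$
\chi_{\ell+k}\le\frac2\gamma\,Q\,\chi_\ell+C_{k,\gamma}\,\chi_\ell^2. \tag{13}
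$$

*Proof.* As a reference measure, give the $s^k$ descendants at level $\ell$ independent uniform symbols. Under this measure, the vectors $\zeta_w=vh_w-\mathbf 1\in H$ are independent, bounded and centered, with $\mathbb E|\zeta_w|^2=v^2\chi_\ell$. The density of $W^y_{\ell+k}$ is

$$
B_y=\sum_{(x_w)}\mathbb P\big((x_w)\mid y\big)\prod_w\big(1+\zeta_w(x_w)\big).
$$

With $\bar B=v^{-1}\sum_yB_y$, we have

$$
\chi_{\ell+k}=\mathbb E\,\frac{\sum_y(B_y-\bar B)^2}{v^2\bar B},
$$

and the integrand is at most $\bar B\le C_k$. Expanding the product into orthogonal terms gives

$$
\mathbb E\sum_y(B_y-\bar B)^2\le v^2Q\chi_\ell+C_k\chi_\ell^2,\qquad\mathbb E(\bar B-1)^2\le C_k\chi_\ell .
$$

For the first claim, take $k=1$. Use the first estimate on the event $\bar B\ge1/2$, and Chebyshev's inequality on its complement.

For (13), call $w$ large if $|\zeta_w|>1/(2s^k)$. The probability that two or more indices are large is at most $C_k\chi_\ell^2$. Otherwise, the factors that are not large have product at least $1/2$. The remaining factor, if there is one, has average at least $\gamma$ under $A_w(y,\cdot)$. Hence $\bar B\ge\gamma/2$, and (13) follows. ∎

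**Lemma 6.** *Suppose that all rules are equal. For every $\theta\in(0,1)$ except at most one, and every $t$, either $\chi_L\to0$ or $\inf_L\chi_L>0$.*

*Proof.* Let $\mathcal K(U)=\sum_{i=1}^s\hat A_iU\hat A_i^{\mathsf T}$, and let $r$ be the spectral radius of $\mathcal K$. For a band of $n$ levels, $Q_n=\operatorname{tr}\mathcal K^n(I)$. Since $\mathcal K$ is completely positive, $Q_n$ is comparable to $\|\mathcal K^n\|$. Mutation multiplies each $\hat A_i$ by $\theta$, so $r=1$ for at most one $\theta$. We exclude that value.

*Case $r<1$.* Apply (13) with $\gamma=(1-\theta)/v$ and with $k$ so large that $2Q_k/\gamma\le1/4$. If $\chi_\ell$ is ever below a fixed small constant, it halves every $k$ levels from then on. By the first part of Lemma 5, it tends to zero.

*Case $r>1$.* For each leaf $w$, let $\xi_w=e^t\Pi O_w$. In the masking case we encode symbols as one-hot vectors and the mask as $0$. Then $\mathbb E[\xi_w\mid X]=\Pi e_{X_w}$ and $\mathbb E|\xi_w|^2\le C$.

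Identify vertices with their paths from the root, and put $G=\sum_w\hat A_w\xi_w$. Up to a deterministic vector,

$$
\mathbb E[G\mid\mathcal F_\ell]=\sum_{u\text{ at level }\ell}\hat A_u\,\mathcal K^\ell(I)\,\Pi e_{X_u}.
$$

Given $\mathcal F_{\ell+1}$, distinct groups of siblings are independent. Summing the martingale increments gives

$$
\operatorname{tr}\operatorname{Cov}G\le CQ_L+C\sum_{\ell=0}^LQ_{L-\ell}\,Q_\ell^2 .
$$

By the Jordan form, $Q_n\asymp(n+1)^jr^n$ for some $j\ge0$. Since $r>1$, the right side is at most $CQ_L^2$. On the other hand,

$$\operatorname{tr}\operatorname{Cov}\mathbb E[G\mid Y]=\|\mathcal K^L(I)\|_{\rm F}^2/v\ge Q_L^2/v^2 .$$

The maximal correlation of $Y$ and $O$ is therefore bounded below. So is $\delta_L$, and by (4) so is $\chi_L$. ∎

## 3. The Random Hierarchy Model

We prove Theorem 2. Its hypotheses imply $v\ge4$, $m\ge3$ and $sf<s\,2^{1-s}\le1$.

### A. Mixing along paths

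Identify $[v]$ with $\mathbb Z_v$. Call a table *good* if every symbol $y$ owns the two tuples $(y,y+1,\dots,y+1)$ and $(y+1,y,\dots,y)$. These $2v$ tuples are distinct, so good tables have positive probability. Call $v-1$ consecutive good tables a *run*. Every path matrix across a run has entries at least $\gamma=m^{-(v-1)}$.

By a binomial tail bound and the Borel–Cantelli lemma, the following holds almost surely for all large $\ell$. Every band of at least $\sqrt\ell$ levels below level $\ell$ contains at least $\ell^{1/4}$ disjoint runs.

Consider a path across such a band, stopped at the bottom of its last run. Its matrix has entries at least $\gamma$, and its rows differ by at most $(1-\gamma)^{\ell^{1/4}}$. Continuing the path preserves any bound on the ratios between rows. Hence (M) holds almost surely.

### B. Beyond the transition

The tuples of one symbol are a uniform sample without replacement from $[v]^s$. Thus $\mathbb E|\hat A_i\zeta|^2\le|\zeta|^2/m$ for every fixed $\zeta\in H$. By independence of the levels, a band of $n$ levels has $\mathbb EQ\le v(s/m)^n$.

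Divide the levels into blocks of length $k$. With probability tending to one as $k\to\infty$, a block has two properties:

- its lowest $\lfloor\sqrt k\rfloor$ levels contain a run;
- its remaining levels have $Q\le(s/m)^{k/2}$.

In such a block, use the one-step bound of Lemma 5 up to the bottom of the run, and use (13) from there. The lowest levels cost a factor $C^{\sqrt k}$. For large $k$ this gives $\chi_{\ell+k}\le e^{-ck}\chi_\ell$ whenever $\chi_\ell\le\varepsilon_k$, where $\varepsilon_k>0$ and $c$ does not depend on $k$. In every block, $\chi_{\ell+k}\le C^k\chi_\ell$.

For a fixed large $k$, we thus obtain independent, identically distributed multipliers $U_j\in\{e^{-ck},C^k\}$ with $\mathbb E\log U_j<0$. They do not depend on $t$, and

$$
\chi_{(j+1)k}\le U_j\,\chi_{jk}\qquad\text{whenever }\chi_{jk}\le\varepsilon_k .
$$

Almost surely, the products $U_0\cdots U_j$ are bounded and decay exponentially. Since $\chi_0\to0$ as $t\to\infty$, this shows that $t^*<\infty$. It also shows that $\chi_\ell$ decays exponentially at every time at which it tends to zero. Lemmas 1, 3 and 4 now give conclusion (i) for all $t>t^*$.

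### C. Before the transition

Let $Z_{ab}=\int\sqrt{dW_\ell^a\,dW_\ell^b}$ and $Z_\ell=v^{-1}\sum_{a\ne b}Z_{ab}$. In the RHM the class is a function of $X$. Apply (2) to its indicators, and use $\sum_{a\neq b}\mathbb Eh_ah_b\le\sum_{a\ne b}\mathbb E\sqrt{h_ah_b}=Z_L$. This gives

$$
\tau_L\ge(1-1/v)/Z_L. \tag{14}
$$

Subadditivity of the square root gives

$$Z_{\ell+1}\le\frac1{vm}\sum_{x\ne x'}\prod_iZ_{x_ix_i'},$$

where the sum runs over tuples in the table. Two given tuples both appear with probability at most $f^2$. Hence

$$
\mathbb E[Z_{\ell+1}\mid P_1,\dots,P_\ell]\le f\big((1+Z_\ell)^s-1\big).
$$

Fix $\beta\in(sf,1)$. Choose $\varepsilon>0$ so that the right side is at most $\beta Z_\ell$ when $Z_\ell\le\varepsilon$. Start from any stopping level $\ell_0$. The process $\beta^{-j}Z_{\ell_0+j}$, stopped when $Z$ exceeds $\varepsilon$, is a nonnegative supermartingale. Therefore $Z_\ell=O(\beta^\ell)$ with conditional probability at least $1-Z_{\ell_0}/\varepsilon$.

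Since $Z_0\to0$ as $t\to0$, we obtain $t^*>0$ almost surely. Also, for each fixed $t$, we have $Z_\ell=O(\beta^\ell)$ almost surely on the event $\liminf Z_\ell=0$. It remains to reach this event.

*Claim.* For $c_0,\varepsilon_0>0$ there is an integer $n$ with the following property. Whenever $\chi_\ell\ge c_0$, some choice of the next $n$ tables gives $Z_{\ell+n}\le\varepsilon_0$.

To prove the claim, choose $a$ with $\operatorname{Var}h_a\ge c_0/v$, and put $q(b)=\int h_a\,dW_\ell^b$. The average of $q$ is $1/v$, while $q(a)\ge1/v+c_0$. Sort the symbols by $q$ and split them into halves $\mathcal A_0,\mathcal A_1$ of sizes $\lfloor v/2\rfloor$ and $\lceil v/2\rceil$. The averages of $q$ on the two halves differ by at least $c_0/v$.

Identify each half with a cyclic group. Within each half, use the table

$$y\mapsto(y,\,y+r_2,\dots,\,y+r_s),$$

for $m$ distinct vectors $(r_2,\dots,r_s)$, one of which is $(1,0,\dots,0)$. Repeat this table for $j$ levels.

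Along a uniformly chosen path, the symbol performs an irreducible, aperiodic random walk on its half. Two independent uniform paths separate after a geometric number of steps. By the second moment method, the frequencies of the symbols among the $s^j$ descendants converge in probability to the uniform law on that half. Given these symbols, the messages of the descendants are independent and bounded. The average of their values $h_a$ therefore identifies the half, with an error that tends to zero as $j\to\infty$, uniformly for fixed $c_0$.

Next add one level for each of the $\lceil\log_2v\rceil$ binary digits $\iota(y)$ of a symbol. At that level, give $y$ any $m$ tuples $(y,x_2,\dots,x_s)$ with all $x_i\in\mathcal A_{\iota(y)}$. The first child reveals the half of $y$ and the digits already treated. The half of the second child reveals $\iota(y)$. Each such level at most doubles the worst-case error. For large $j$, every symbol can thus be decoded with arbitrarily small error, which makes $Z$ arbitrarily small. This proves the claim.

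Any prescribed $n$ tables occur with a fixed positive probability. By the conditional Borel–Cantelli lemma, $\limsup\chi_\ell>0$ implies $\liminf Z_\ell=0$ almost surely.

Apply this to all rational times and all rational $\beta\in(sf,1)$. By (14), almost surely $\tau_L(t')\ge(sf)^{-L+o(L)}$ for every rational $t'<t^*$. Monotonicity in time and (3) complete the proof of Theorem 2. ∎

## 4. Lifetimes of latent variables

We prove Theorem 3, with $\Phi=\operatorname{Var}$. Since $\delta_j\le1-\gamma_j$ and $\theta<1$, Lemma 1 gives $V_j\le C_0^jV_0$ for all $j$, with some $C_0>1$. Put $\phi_a=\mathbf 1_{X_u=a}-\mathbb P(X_u=a)$. Then $M_u(n)=\sum_a\langle\phi_a,K^n\phi_a\rangle$, which is nonincreasing in $n$ and at most one.

*Part (a).* Let $G=\mathbb E[F\mid O]$ and $\varepsilon=\mathbb E(F-G)^2$. Since $F$ is a function of $X$, we have $V_0(G)\le\varepsilon$. Hence

$$\mathbb E\operatorname{Var}(F\mid\mathcal F_\ell)\le2\varepsilon+2V_\ell(G)\le2(1+C_0^\ell)\,\varepsilon .$$

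Together with (2), this is the first inequality.

For the second, take $G=T^*K^{n-1}\phi_a$. The spectral theorem gives

$$V_0(G)=\langle\phi_a,(K^{2n-1}-K^{2n})\phi_a\rangle\le1/n .$$

Let $j\ge\ell$. A mutation on the path from level $j$ down to $u$ makes $X_u$ independent of $\mathcal F_j$. Therefore $|\mathbb E[\phi_a\mid\mathcal F_j]|\le\theta^{j-\ell}$. Splitting $G$ into $\mathbb E[G\mid\mathcal F_j]$ and the remainder gives

$$
\langle\phi_a,K^n\phi_a\rangle=\mathbb E[\phi_aG]\le\theta^{j-\ell}+\sqrt{C_0^j/n}.
$$

For $n\ge C_0^\ell$, take $j-\ell=\lfloor\frac12\log_{C_0}(n/C_0^\ell)\rfloor$. For smaller $n$ the claim is trivial.

*Part (b).* As in Section 4.D, choose $\theta_0=\lambda\theta<\theta$ with $\inf_\ell\chi_\ell(t,\theta_0)>0$. Construct $S$ as in Section 4.C, inside the subtree of $u$. By (4) and (9), there are two values of $X_u$ under which the laws of $(S,O_S)$ are at total variation distance at least $c$. Every value of $X_u$ has probability at least $(1-\theta)/v$, so

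$$\mathbb E_S\sum_a\operatorname{Var}\mathbb P(X_u=a\mid O_S)\ge c' .$$

Lemma 2 with $p=\lambda^\ell$ gives $c'\le M_u(n)+n\lambda^\ell$, which proves (b).

*Part (c).* Iterating Lemma 1 from level $\ell$ gives $V_\ell(G)\ge\operatorname{Var}G\prod_{j\ge\ell}(1-\delta_j)^s$. Hence

$$
\operatorname{Var}\mathbb E[G\mid\mathcal F_\ell]\le s\sum_{j\ge\ell}\delta_j\,\operatorname{Var}G\le Ce^{-c\ell}\operatorname{Var}G,
$$

by (4) and (11). Maximal correlation is symmetric. Thus every centered $\mathcal F_\ell$-measurable $F$ satisfies $\langle F,KF\rangle=\operatorname{Var}\mathbb E[F\mid O]\le Ce^{-c\ell}\operatorname{Var}F$. ∎

## 5. Examples and Glauber dynamics

**A finite, positive threshold.** Over $\mathbb F_5$, use the rule $y\mapsto(y+r,y+2r,y+3r)$ at every level, with $r$ uniform. Each single child is independent of its parent, so $Q=0$, and (13) gives $\chi_{\ell+1}\le C\chi_\ell^2$. Hence $t^*(\theta)<\infty$.

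Distinct tuples differ in at least two positions, and mutation increases each $Z_{ab}$ by at most $3\sqrt{1-\theta}$. The square-root bound of SI Appendix 3.C then gives $Z_{\ell+1}\le C(Z_\ell+\sqrt{1-\theta})^2$. For $\theta$ near one and $t$ small, $Z_\ell$ stays small, so $t^*(\theta)>0$.

**An exceptional fidelity.** Take $v=2$, the rule $y\mapsto(y,\dots,y)$, and $s\theta^2=1$. The class is lost even with noiseless leaves [22, 26], so $t^*=0$. With symbols $\pm1$, however,

$$\operatorname{Var}\sum_iX_i=d\Big(1+\sum_{k=1}^L(s-1)s^{k-1}\theta^{2k}\Big)\asymp dL .$$

The sum of unbiased estimators of the $X_i$ has variance $O(d)$ given $X$. Thus $\tau_L\ge cL$ at every $t$, and the exceptional set in Theorem 1 cannot be removed.

**Glauber dynamics.** Consider heat-bath dynamics on all vertices of the tree, each updated at rate one.

**Corollary.** *Suppose that siblings are independent given their parent. Suppose also that, for some $\lambda<1$, the model of fidelity $\lambda\theta$ with noiseless leaves has $\inf_L\chi_L>0$. Then the dynamics at fidelity $\theta$ has relaxation time at least $c\lambda^{-L}$.*

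*Proof.* Take $O=X$ and $\bar G=\mathbb E_S\,\mathbb P(Y=a\mid X_S)$. By (9), for some $a$ the covariance of $\bar G$ with $\mathbf 1_{Y=a}$ is bounded below. Hence so is $\operatorname{Var}\bar G$.

The leaves are independent given $\mathcal F_1$. In the corresponding Hoeffding decomposition, the Dirichlet form of $\bar G$ is $\sum_J|J|\,\|\bar G_J\|^2$. For $J\ne\emptyset$ we have $\mathbb P(J\subseteq S)\le\lambda^{L+|J|-1}$. The argument of (8) bounds the Dirichlet form by $\lambda^L\sup_{j\ge1}j\lambda^{j-1}$. ∎

For the Potts model on a regular tree with free boundary, the corollary gives a polynomial slowdown at every temperature strictly below the reconstruction temperature. This includes the range in which reconstruction is possible below the Kesten–Stigum bound [27], and it complements the fast mixing proved in [17].

## References

1. A. Sclocchi, A. Favero, M. Wyart, A phase transition in diffusion models reveals the hierarchical nature of data. *PNAS* 122 (2025). arXiv:2402.16991.
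2. F. Cagnetta, L. Petrini, U. M. Tomasini, A. Favero, M. Wyart, How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X* 14 (2024).
3. J. Ho, A. Jain, P. Abbeel, Denoising diffusion probabilistic models. *NeurIPS* (2020).
4. H. Behjoo, M. Chertkov, U-turn diffusion. Preprint (2023).
5. A. Sclocchi, A. Favero, N. I. Levi, M. Wyart, Probing the latent hierarchical structure of data via diffusion models. arXiv:2410.13770.
6. H. Kang, N. I. Levi, C. E. Wegner, D. J. Korchinski, M. Wyart, Sampling data with chains of forward-backward diffusion steps. arXiv:2605.27006.
7. G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard, Dynamical regimes of diffusion models. *Nat. Commun.* 15, 9957 (2024).
8. M. Li, S. Chen, Critical windows: non-asymptotic theory for feature emergence in diffusion models. arXiv:2403.01633.
9. G. Liu, M. Okyay, Y. F. Zhang, F. Hu, R. Nandkishore, X. Gao, Breakdown of local denoising as semantic speciation. arXiv:2609.38176.
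10. Y. T. Lee, R. Shen, K. Tian, Structured logconcave sampling with a restricted Gaussian oracle. *COLT* (2021).
11. Y. Chen, S. Chewi, A. Salim, A. Wibisono, Improved analysis for a proximal algorithm for sampling. *COLT* (2022).
12. B. Klartag, O. Ordentlich, The strong data processing inequality under the heat flow. Preprint (2024).
13. H.-B. Chen, S. Chewi, J. Niles-Weed, Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.* 281 (2021).
14. F. Koehler, A. Heckett, A. Risteski, Statistical efficiency of score matching: the view from isoperimetry. *ICLR* (2023).
15. N. Berger, C. Kenyon, E. Mossel, Y. Peres, Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields* 131 (2005).
16. F. Martinelli, A. Sinclair, D. Weitz, Glauber dynamics on trees: boundary conditions and mixing time. *Commun. Math. Phys.* 250 (2004).
17. A. Sly, Y. Zhang, The Glauber dynamics of colorings on trees is rapidly mixing throughout the nonreconstruction regime. *Ann. Appl. Probab.* 27 (2017).
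18. P. Tetali, J. C. Vera, E. Vigoda, L. Yang, Phase transition for the mixing time of the Glauber dynamics for coloring regular trees. *Ann. Appl. Probab.* 22 (2012).
19. R. Restrepo, D. Štefankovič, J. C. Vera, E. Vigoda, L. Yang, Phase transition for Glauber dynamics for independent sets on regular trees. *SIAM J. Discrete Math.* 28 (2014).
20. A. Montanari, G. Semerjian, Rigorous inequalities between length and time scales in glassy systems. *J. Stat. Phys.* 125 (2006).
21. M. Madiman, A. Barron, Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inf. Theory* 53 (2007).
22. W. Evans, C. Kenyon, Y. Peres, L. J. Schulman, Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10 (2000).
23. H. Kesten, B. P. Stigum, Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Stat.* 37 (1966).
24. S. Janson, E. Mossel, Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32 (2004).
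25. Y. Gu, Y. Polyanskiy, Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.
26. P. M. Bleher, J. Ruiz, V. A. Zagrebnov, On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. *J. Stat. Phys.* 79 (1995).
27. A. Sly, Reconstruction for the Potts model. *Ann. Probab.* 39 (2011).
28. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Chapters 2–5.
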